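# Network Coding meets Computation Constraints: The Worst-Case Gain for Two-Source Sum Queries in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Destounis, Paschos and Koutsopoulos found the maximum rate $\lambda^*$ at which routing can answer queries for the sum of data from two sources, in an undirected network with limited link and computation capacities. We ask how far coding can improve on this rate. We consider zero-error schemes with data-independent schedules, in which each source may encode its own data for free. Their maximum rate $\lambda^c$ is given by the linear program for $\lambda^*$, with the query rates of individual nodes allowed to be negative. We prove that $\lambda^c\le\frac{10-\sqrt{10}}6\lambda^*<1.1397\,\lambda^*$ on every such network, and we construct networks with $\lambda^c>1.1391\,\lambda^*$. If both sources are computation nodes of unlimited capacity, so that encoding uses no resource that routing lacks, the supremum of $\lambda^c/\lambda^*$ is exactly $\frac{55-\sqrt{58}}{43}=1.1019\ldots$

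## I. Introduction

Analytics services in clouds and at the network edge answer streams of queries whose inputs are stored in different places. Their throughput is limited by link bandwidth and by the location and capacity of the nodes that can compute.

Destounis, Paschos and Koutsopoulos [1] isolated the basic case. Each query asks for the sum of one packet from each of two sources, only certain nodes can add, and the result must reach a destination. They characterized the maximum query rate $\lambda^*$ and gave a backpressure policy that approaches it.

The policies of [1] use routing only. A packet carries the tag of its query, is never copied, and can be added only to the packet with the same tag. Suppose that we keep the links and the computation nodes, but allow copying and arbitrary combinations across queries. *By how much can the query rate then exceed $\lambda^*$?*

### A. Motivating Example

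Take sources $s_1,s_2$, a destination $s_3=d$, computation nodes $u_1,u_2,u_3$ and a forwarding node $z$. Join each $u_i$ to $z$ and to the two nodes $s_j$ with $j\ne i$. All capacities equal one. This is the butterfly network run backwards.

Each $u_i$ is at distances $1,1,3$ from the three terminals. A routed query therefore needs five transmissions. There are nine links, so $\lambda^*\le 9/5$.

Now let the sources hold $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$.

1. Node $u_3$ computes $\alpha_1+\beta_2$, whose tags do not match. Node $z$ copies this packet to $u_1$ and $u_2$.
2. Source $s_2$ sends $\beta_1-\beta_2$ to $u_1$, which computes and delivers $\alpha_1+\beta_1$.
3. Source $s_1$ sends $\alpha_2-\alpha_1$ to $u_2$, which computes and delivers $\alpha_2+\beta_2$.

Every link and computation node is used once. The rate is $2$, a gain of at least $10/9$.

### B. Related Work

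Throughput-optimal control has since been developed for service chains with multicast [2] and for general service DAGs [3]. These works do not code across requests. Coded function computation is studied in [4], [5], without limits on where or how much the network computes.

If every node can compute without limit, a linear code for a sum is the reverse of a multicast code [6]. The worst-case coding gain is then the integrality gap of the bidirected cut relaxation for Steiner trees [7]. For three terminals, the published bounds we know are $4/3$ from above [8] and $12/11$ from below [9]. The upper bound does not cover the model of [1], since a Steiner tree may branch at a node that cannot compute. We know of no earlier capacity formula or coding-gain bound under computation constraints.

We borrow three ideas. Our code is a reversed, two-receiver form of the algorithm of Jaggi et al. [10]. Our examples start from the simplex lattices of Vicari [9], which build on [11]. Vicari also shows that sign constraints at the nodes make the bidirected relaxation exact for three terminals, a precursor of Theorem 1. Finally, averaging over line segments with prescribed marginals was used for multiway cut in [12].

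### C. Our Contribution

All results concern two sources, one destination, undirected links and the schemes of Section II-B, in which encoding at the sources is free.

- We determine the coded capacity of every network by a linear program. It is approached by schemes whose computation nodes only add pairs of packets (Theorem 1).
- We show that the worst-case gain lies between $1.1391$ and $1.1397$ (Theorem 2). We do not close the remaining gap.
- When both sources have unlimited computation capacity, we show that the worst-case gain is exactly $(55-\sqrt{58})/43$ (Theorem 3).

Section II gives the model. Section III derives the coded capacity and Section IV bounds the gain. Section V concludes. The main geometric lemma is proved in the Appendix.

## II. Model and Problem Statement

### A. Network, Resources and Routing

The network is a connected undirected graph $(\mathcal V,\mathcal E)$ with distinct terminals $s_1$, $s_2$ and $s_3=d$. Link $e$ carries $R_e$ packets per slot, shared by its two directions as in [1, eq. (1)]. Each node $n$ of a nonempty set $\mathcal N_C$ can produce $C_n$ processed packets per slot. Capacities are positive integers, and $C_n=\infty$ is allowed. We put $C_v=0$ for $v\notin\mathcal N_C$.

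Consider nonnegative flows $f^{(1)},f^{(2)},f^{(3)}$ and numbers $\lambda,\lambda_v$ satisfying

$$\sum_l\big(f^{(i)}_{vl}-f^{(i)}_{lv}\big)=\lambda\,\mathbb 1\{v=s_i\}-\lambda_v\qquad(v\in\mathcal V,\ i=1,2,3),\tag{1}$$

$$\sum_i\big(f^{(i)}_{vl}+f^{(i)}_{lv}\big)\le R_{vl}\quad(vl\in\mathcal E),\qquad \lambda_v\le C_v\quad(v\in\mathcal V).\tag{2}$$

Summing (1) over $v$ gives $\lambda=\sum_v\lambda_v$. The routing capacity $\lambda^*$ is the largest $\lambda$ subject to (1), (2) and $\lambda_v\ge0$. Here $\lambda_v$ is the rate of queries computed at $v$. This is the program of [1, Theorem 4], with the commodities of each terminal aggregated and the flow of results reversed.

By *prices* we mean link lengths $\ell_e\ge0$ and node prices $y_n\ge0$, with $y_n=0$ when $C_n=\infty$. The cheapest way to route one query costs

$$\sigma=\min_{n\in\mathcal N_C}\Big(y_n+\sum_{i=1}^3\operatorname{dist}_\ell(s_i,n)\Big).$$

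Path decomposition and linear programming duality give

$$\lambda^*=\min\Big\{\sum_eR_e\ell_e+\sum_{n:\,C_n<\infty}C_ny_n\ :\ \sigma\ge1\Big\}.\tag{3}$$

### B. Coded Schemes

Packets are elements of a finite field $\mathbb F$. For a batch of $K$ queries, each source holds $K$ data. A *scheme* is a finite sequence of steps, chosen independently of the data. There are three kinds of step.

- **Encode.** A source creates a packet that is any function of its own data.
- **Transmit.** A node sends a copy of a packet it holds to a neighbor.
- **Compute.** A computation node creates a packet that is any function of packets it holds.

At the end, $K$ designated packets at $d$, the *outputs*, must equal the $K$ sums. The scheme has rate $K/T$, for an integer $T$, if it makes at most $TR_e$ transmissions on each link $e$ and at most $TC_n$ computations at each node $n$. The supremum of these rates is $\lambda^c$.

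A scheme serves a query stream by pipelining. Admit one batch, padded if necessary, in each frame of $T$ slots, and execute its $j$-th step $j$ frames later. The admission queue is then stable for i.i.d. arrivals with finite variance and mean below $K/T$.

### C. Problem Formulation

Let $\gamma$ be the supremum of $\lambda^c/\lambda^*$ over all networks. Let $\gamma_s$ be the supremum over networks with $C_{s_1}=C_{s_2}=\infty$. In the latter class, encoding is just computation at the sources, a resource that routing may also use. We want to determine $\lambda^c$, $\gamma$ and $\gamma_s$.

## III. Maximum Query Rate with Coding

**Theorem 1.** *For every network and every finite field, $\lambda^c$ is the largest $\lambda$ subject to (1) and (2), with no sign constraint on the $\lambda_v$.*

### A. Query Rate Upper Bound

Fix a scheme. Regard each transmitted copy as a new packet, so that every packet sits at one node. Draw an arc into each packet from every packet used to create it. Encoded packets have no incoming arc, and copies have exactly one.

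For $i=1,2$ there is a family of $K$ vertex-disjoint paths from the packets encoded by $s_i$ to the outputs. Otherwise, by Menger's theorem, fewer than $K$ packets meet all such paths. With the other source's data fixed, these packets determine the outputs. This is impossible, since the outputs take $|\mathbb F|^K$ values.

Call a packet *shared* if it lies on both families. For $i=1,2$, count a transmission in $f^{(i)}$ if its copy lies on family $i$ only. If its copy is shared, count it in $f^{(3)}$ with the direction reversed. Let $\mathrm{in}_v$ and $\mathrm{out}_v$ be the numbers of shared copies that $v$ receives and sends, and put

$$\lambda_v=\mathrm{out}_v-\mathrm{in}_v+K\,\mathbb 1\{v=d\}.$$

Then (1) holds with $\lambda=K$. For $i=3$ this is the definition of $\lambda_v$. For $i=1,2$ it follows because family $i$ traces $K$ walks from $s_i$ to $d$.

A shared copy sent by $v$ has a shared predecessor at $v$. Since the paths of a family are disjoint, these predecessors are distinct and none is an output. All outputs are shared as well. So $v$ holds at least $\lambda_v+\mathrm{in}_v$ shared packets. Exactly $\mathrm{in}_v$ of its shared packets are copies and none is encoded. Hence $v$ performs at least $\lambda_v$ computations. Dividing all variables by $T$ gives a solution of (1), (2) with value $K/T$.

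### B. Achieving the Upper Bound

A *web* consists of a finite set $M$ of *merges*, a finite set $Z$ of *splits*, and three injections $\iota_1,\iota_2,\iota_3:Z\to M$. Its *size* is $K=|M|-|Z|\ge1$. Its *wires of color $i$* join each split $z$ to $\iota_i(z)$, and join $s_i$ to each of the $K$ remaining merges. Thus every merge and every split has one wire of each color. A web is *placed* in a network by putting its merges at computation nodes and its splits at arbitrary nodes.

Take a rational optimum of (1), (2) and multiply it by an integer $T$ that makes it integral. Put $T\lambda_v$ merges at $v$ if $\lambda_v>0$, and $-T\lambda_v$ splits if $\lambda_v<0$. Decompose $Tf^{(i)}$ into paths, possibly of length zero, and discard cycles. These paths carry the wires of color $i$. We obtain a placed web of size $K=T\lambda$ that uses at most $T$ slots' worth of every resource.

Direct the wires of colors 1 and 2 into the merges, and those of color 3 out of the merges. To remove directed cycles, take merges $(u,t)$ for $1\le t\le J$ and splits $(z,t)$ for $1\le t<J$, and set

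$$\iota_3(z,t)=(\iota_3z,t),\qquad \iota_i(z,t)=(\iota_iz,t+1)\quad(i=1,2).$$

This web is acyclic and has size at least $JK$. It uses each old wire at most $J$ times. It also has $3|Z|$ extra terminal wires, which we route arbitrarily. So it needs $JT+O(1)$ slots as $J\to\infty$. It remains to show that an acyclic web of size $K$ can deliver $K$ sums.

Each merge will add its two inputs. Each split will forward its input on one or both of its outgoing wires, with an unused wire read as zero. Process the merges and splits in reverse topological order. Assign to each wire the vector in $\mathbb F^K$ that a unit value on it contributes to the outputs.

We maintain the following invariant for $i=1,2$: the wires of colors $i$ and 3 that enter the processed part, which includes $d$, have vectors forming a basis. It holds at the start, when these are the $K$ wires into $d$. A merge preserves it, because both inputs receive the vector of the output.

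At a split, let $g_1,g_2$ be the vectors of the outgoing wires. Let $\varphi_i$ be the coordinate functional of $g_i$ in basis $i$. The incoming wire can be given any of $g_1$, $g_2$, $g_1+g_2$, and both functionals must be nonzero on it. Choose $g_1$ if $\varphi_2(g_1)\ne0$. Otherwise choose $g_2$ if $\varphi_1(g_2)\ne0$. Otherwise choose $g_1+g_2$.

At the end, the vectors of the wires leaving $s_i$ form an invertible matrix. Source $s_i$ applies its inverse to the data, and the outputs are the required sums. This proves Theorem 1. ∎

## IV. Worst-Case Coding Gain

**Theorem 2.** *For the networks and schemes of Section II,*
$$1.1391<\frac{20480}{17979}\le\gamma\le\frac{10-\sqrt{10}}{6}<1.1397 .$$

**Theorem 3.** *When both sources have unlimited computation capacity, the worst-case gain is*
$$\gamma_s=\frac{55-\sqrt{58}}{43}=1.1019\ldots$$

For $x\in\mathbb R^3$ we write $\Sigma x=x_1+x_2+x_3$. The unit vectors are $\mathbf e_1,\mathbf e_2,\mathbf e_3$.

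### A. Upper Bounds on the Gain

Fix prices. The *cost* of a placed web is the sum of the distances between the ends of its wires, plus $y_n$ for each merge at $n$. Define $h\in\mathbb R^3$ and $S$ by

$$h_i+h_j=\operatorname{dist}(s_i,s_j)\quad(i\ne j),\qquad S=\sigma-\Sigma h .$$

Under optimal prices in (3), the web of size $T\lambda^c$ from Section III-B costs at most $T\lambda^*$. So an inequality $\mathrm{cost}\ge\theta K\sigma$, valid for all placed webs, implies $\lambda^c\le\lambda^*/\theta$. Both of our inequalities come from the following lemma.

**Lemma 1.** *For all prices and every placed web of size $K$, there are nonnegative step functions $X_1,X_2,X_3$ on $[0,1]$ such that*

$$\mathrm{cost}/K\ \ge\ \Sigma h+\sum_k\int_0^1X_k ,\tag{4}$$

$$X_1(p_1)+X_2(p_2)+X_3(p_3)\ge S\qquad\text{if }p_1+p_2+p_3=1,\tag{5}$$

$$h_i+2X_j(1-p)+X_k(p)\ge S\qquad\text{if }\{i,j,k\}=\{1,2,3\}.\tag{6}$$

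*Here (5) and (6) hold for all arguments in $[0,1]$ that are not multiples of $1/K$.*

The proof is in the Appendix. Inequality (5) comes from a winding-number count. Inequality (6) expresses the fact that routing can take a shortcut through a terminal. The exceptional arguments do not affect the integrals below.

*Proof of the upper bound in Theorem 2.* Let $\rho=\sqrt{10}$ and $N=5+\rho$. Put $X(t)=\frac13\sum_kX_k(t/N)$ for $0\le t\le N$. Averaging (5) and (6) over the indices gives

$$X(t_1)+X(t_2)+X(t_3)\ge S\quad(\Sigma t=N),\qquad \tfrac13\Sigma h+2X(N-t)+X(t)\ge S.\tag{7}$$

For $j=1,2,3$, average the first inequality along the segment from $(0,N-3,3)$ to $(j,3-j,N-3)$. Add the three results with the positive weights

$$w_1=\frac{35-\rho}{54},\qquad w_2=\frac{7\rho-2}{54},\qquad w_3=\frac{12\rho-15}{54},$$

whose sum is $(N-4)/3$. The coefficient of $X(t)\,dt$ is then

$$\begin{aligned}
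&\text{on }[0,1]:&& w_1+\tfrac{w_2}2+\tfrac{w_3}3+\tfrac{w_3}{\rho+2}=1,\\
&\text{on }[1,2]:&& \tfrac{w_2}2+\tfrac{w_2}{\rho+1}+\tfrac{w_3}3+\tfrac{w_3}{\rho+2}=\tfrac12,\\
&\text{on }[2,3]:&& \tfrac{w_1}\rho+\tfrac{w_2}{\rho+1}+\tfrac{w_3}3+\tfrac{w_3}{\rho+2}=\tfrac12,\\
&\text{on }[3,N-3]:&& \tfrac{w_1}\rho+\tfrac{w_2}{\rho+1}+\tfrac{w_3}{\rho+2}+\tfrac{w_1+w_2+w_3}{\rho-1}=1 .
\end{aligned}$$

Now add half the integral of the second inequality in (7) over $1\le t\le3$. The coefficient becomes 1 on all of $[0,N-1]$, so

$$\int_0^NX+\tfrac13\Sigma h\ge\tfrac13(N-1)S.$$

By (4), $\mathrm{cost}/K\ge(1-1/N)\sigma$. Hence $\gamma\le N/(N-1)=(10-\sqrt{10})/6$. ∎

*Proof of the upper bound in Theorem 3.* Each source is a computation node of price zero. So $\sigma\le h_i+\Sigma h$, that is, $h_i\ge S$ for $i=1,2$.

Now let $N=14+\sqrt{58}$, a root of $N^2-28N+138$. Put

$$Y(t)=\tfrac12\big(X_1(t/N)+X_2(t/N)\big),\qquad W(t)=X_3(t/N).$$

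Lemma 1 gives

$$Y(t_1)+Y(t_2)+W(t_3)\ge S\quad(\Sigma t=N),\qquad h_3+2Y(N-t)+Y(t)\ge S.\tag{8}$$

Consider the points

$$P_0=(0,8,N-8),\quad P_1=(5,N-7,2),\quad P_2=(N-7,7,0),\quad P_3=(7,N-7,0).$$

Average the first inequality in (8) along the segments $P_0P_1$, $P_1P_2$, $P_0P_2$ and $P_0P_3$. Add the results with weights $w_1,\dots,w_4$ defined by

$$\frac{w_1}{N-10}=\frac{w_2}2,\qquad \frac{w_1}5-\frac{w_2}{N-12}=1,$$

$$\frac{w_2}{N-12}+\frac{w_2}{N-14}+\frac{w_3}{N-7}+w_3=2,\qquad \sum_jw_j=N-8 .$$

They are positive: approximately $5.49$, $0.95$, $1.66$ and $5.51$. By the first and last equations, $W$ has coefficient 1 on $[0,N-8]$.

Let $\psi$ equal 1 on $[5,7]$ and 2 on the rest of $[0,N-7]$. We claim that $\psi$ is the coefficient of $Y$. By the second and third equations, the difference between the two is constant on $[0,7]$, zero on $[7,8]$ and constant on $[8,N-7]$. Both have integral $2(N-8)$. Because $\Sigma t=N$ on every segment, the coefficient of $Y$ has first moment

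$$N(N-8)-\tfrac12(N-8)^2=(N-7)^2-12,$$

which is also the first moment of $\psi$. So both constants vanish, and the claim holds.

Add the integral of the second inequality in (8) over $5\le t\le7$. We obtain

$$2\int_0^NY+\int_0^NW+2h_3\ge(N-6)S.$$

By (4),

$$\mathrm{cost}/K\ge\Big(1-\frac2N\Big)\sigma+\frac2N(h_1+h_2-2S)\ge\Big(1-\frac2N\Big)\sigma .$$

Hence $\gamma_s\le N/(N-2)=(55-\sqrt{58})/43$. ∎

### B. Networks with Large Gain

Any web can serve as its own network. Each wire is a link of capacity one, each merge is a computation node of capacity one, and each split is a forwarding node. Components without terminals can be ignored. In this subsection $S$ and $h$ are design parameters. Define

$$a_i(x)=h_i+\Sigma x-2x_i,\qquad\text{so that}\qquad\sum_ia_i(x)=\Sigma h+\Sigma x.\tag{9}$$

**Lemma 2.** *Let $S,h_1,h_2,h_3$ be positive integers and let $\sigma_0=S+\Sigma h$. Suppose that the merges and splits of a web of size $K$ are labeled by points of $\mathbb Z^3$ as follows.*

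- *Each merge $u$ satisfies $u\ge0$, $\Sigma u=S$, and $u_i-u_j\le h_i$ for all $i\neq j$.*
- *Each split $z$ satisfies $\Sigma z=S+1$, and $\iota_i(z)_j\ge z_j$ for all $i\ne j$.*

*Then its network has $\lambda^c\ge K$ and $\lambda^*\le K-|Z|/\sigma_0$. If $h_1=h_2=S$, this remains true when both sources are given unlimited computation capacity.*

*Proof.* Theorem 1 gives $\lambda^c\ge K$, with $\lambda_v=1$ at merges and $\lambda_v=-1$ at splits.

Label $s_i$ by $h_i\mathbf e_i$, so that $a_i(s_i)=0$. Give a wire of color $i$ from $x$ to a merge $u$ the length $a_i(u)-a_i(x)$. We check that no $a_j$ changes along the wire by more than this length. If $x$ is a split, then $u-x$ is negative only in coordinate $i$, so the length is $\|u-x\|_1$. If $x=s_i$ and $j\ne i$, then $a_j(x)=h_i+h_j$, and the conditions on $u$ give

$$a_j(u)-a_i(u)\le h_i+h_j\le a_j(u)+a_i(u).$$

So the lengths are nonnegative and $\operatorname{dist}(s_i,x)\ge a_i(x)$ at every node. With zero node prices, (9) gives $\sigma\ge\sigma_0$. If $h_1=h_2=S$, the labels of the sources also have coordinate sum $S$, so the sources may be included in $\mathcal N_C$.

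The total length is $|M|\sigma_0-|Z|(\sigma_0+1)=K\sigma_0-|Z|$. Now apply (3). ∎

We therefore want many splits in a web of small size. Choose integers $b_1,b_2,b_3$, and put $L=\Sigma b-S$ and $r_i=(b_i-h_i)^+$. Both of our choices will satisfy

$$\max r\le b_k\le L,\qquad \max b+2\max r<S,\qquad h_i+\min(b_j,h_j)>S\quad(i\ne j).\tag{10}$$

The *core* is the web with $\iota_i(z)=z-\mathbf e_i$ on the sets

$$\begin{aligned}M_0&=\{u\in\mathbb Z^3:\ \Sigma u=S,\ \ 0\le u_k\le b_k,\ \ u_i-u_j\le h_i\},\\ Z_0&=\{z\in\mathbb Z^3:\ \Sigma z=S+1,\ \ 0<z_k\le b_k,\ \ z_i-z_j<h_i\},\end{aligned}$$

where the conditions range over all $k$ and all $i\ne j$.

To count these sets, first impose only the coordinate sums and the upper bounds $b_k$. This gives $\binom{L+2}2$ merges and $\binom{L+1}2$ splits. Then, for each $k$, discard the merges with $u_k<\max(0,u_i-h_i,u_j-h_j)$ and the splits with $z_k\le\max(0,z_i-h_i,z_j-h_j)$, where $i,j$ are the other two indices.

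By (10), no point is discarded for two values of $k$, and $u\mapsto u+\mathbf e_k$ matches the two sets discarded for $k$. Of the splits discarded for $k$, there are $\frac12(L-b_k)^2+O(L)$ with $z_k\le0$. There are $(r_i-\tau+1)^++(r_j-\tau+1)^+$ with $z_k=\tau\ge1$. Hence

$$K=L+1,\qquad 2|Z_0|=L^2-\sum_k(L-b_k)^2-2\sum_kr_k^2+O(L).\tag{11}$$

*Proof of the lower bound in Theorem 3.* Let $N>16$ be rational, and let $n\to\infty$ through integers with $nN$ integral. Use the core with

$$S=(2N-20)n,\qquad h=\big(S,\,S,\,(N-9)n\big),\qquad b=(N-6,\,N-6,\,N-8)\,n .$$

Then $L=Nn$, $r=(0,0,n)$ and $\sigma_0=(7N-69)n$, and (10) holds. By (11),

$$\frac{|Z_0|}{K\sigma_0}\longrightarrow\frac{N^2-138}{2N(7N-69)} .$$

At $N=14+\sqrt{58}$ the right side equals $2/N$. Letting $N$ approach this value, Lemma 2 gives $\gamma_s\ge(55-\sqrt{58})/43$. ∎

*Proof of the lower bound in Theorem 2.* Take $S=200n$, and $h_i=104n$ and $b_i=120n$ for all $i$. Then (10) holds, $\sigma_0=512n$, $K=160n+1$ and $|Z_0|=9632n^2+O(n)$.

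We add further splits without changing $K$. Let $\{i,j,k\}=\{1,2,3\}$. A *$(k,\alpha)$-patch* has a new merge labeled $u$ and a new split labeled $u+\mathbf e_k$ for every integer point with

$$\Sigma u=S,\qquad u_k\ge0,\qquad \alpha<u_i,u_j\le u_k+104n .$$

For each $k$, add one large patch with $\alpha=92n$ and two small patches with $\alpha=99n$. Their merges satisfy the conditions of Lemma 2, since $u_k$ is their smallest coordinate.

Set $\iota_l(z)=z-\mathbf e_l$ whenever this is a merge of the same patch. This fails only when $l\ne k$ and $z_l=\alpha+1$. Say $l=i$, and write $\tau=z_k\ge1$. Such an exceptional split has $z_j=S-\alpha-\tau$. It exists exactly when $\alpha<S-\alpha-\tau<\tau+104n$. So the large patch has one for each $\tau$ with $2n<\tau<16n$, and each small patch has one for each $\tau<2n$.

Let $u^\tau$ be the point with coordinates

$$u^\tau_i=96n-2\tau,\qquad u^\tau_j=104n+\tau,\qquad u^\tau_k=\tau .$$

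The core has a merge labeled $u^\tau$ for $1\le\tau<16n$. The large patch has another for $1\le\tau<2n$. Neither is yet in the image of $\iota_i$, because no split has $z_j-z_k=104n$.

We can thus map the exceptional splits with $z_k=\tau$ injectively to merges labeled $u^\tau$. The two choices of $k\ne i$ use different labels. The condition of Lemma 2 holds, since $u^\tau_k=z_k$ and $u^\tau_j>z_j$.

The row $u_k=\tau$ of a large patch has $\min(16n-\tau,\,8n+3\tau)+O(1)$ merges. So a large patch has $120n^2+O(n)$ splits. A small patch has $2n^2+O(n)$. Altogether $|Z|=10004n^2+O(n)$, while $K\sigma_0=81920n^2+O(n)$. Lemma 2 gives

$$\gamma\ge\frac{81920}{81920-10004}=\frac{20480}{17979}.\qquad∎$$

### C. Discussion

By [1, Theorem 5], the backpressure policy $\pi_3$ with parameter $\epsilon_B$ stabilizes every rate below $\lambda^*/(1+\epsilon_B)$. Theorem 2 shows that, for small $\epsilon_B$, this is at least $87.7\%$ of the rate of any coded scheme, linear or not.

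Section III-A used only one property of addition: each argument can be fixed so that the operation is injective in the other. Both upper bounds therefore hold for every packet-valued operation with this property, including products and maxima.

Coding gains nothing when $\lambda^*=\sum_nC_n$, by (2). It also gains nothing with a single computation node, since the terminal wires and $K$ of the merges then already cost $K\sigma$.

The lower bound in Theorem 2 uses free encoding at sources that are not computation nodes. If encoding is instead charged as computation, the upper bound still holds, and so does the lower bound of Theorem 3. The worst-case gain in that model is thus between $1.1019$ and $1.1397$.

## V. Conclusions

For two-source sums in undirected networks with free source encoding, coding removes one sign constraint from the capacity program of [1]. This raises the query rate by less than $14\%$ on every network, and by more than $13.9\%$ on some. When the sources compute without limit, the worst case is known exactly.

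Three questions remain open: the exact value of $\gamma$, the capacity when encoding is charged against finite computation budgets, and the gain for more than two sources.

## Appendix

Unless stated otherwise, $(i,j,k)$ is a cyclic shift of $(1,2,3)$. We write $\mathbf 1=(1,1,1)$, $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

### A. Proof of Lemma 1

**Coordinates.** Map each node $v$ to the point $x(v)\in\mathbb R^3$ with

$$x_k(v)=\tfrac12\big(\operatorname{dist}(s_i,v)+\operatorname{dist}(s_j,v)-\operatorname{dist}(s_i,s_j)\big).$$

Then $\operatorname{dist}(s_i,v)=a_i(x(v))$, with $a_i$ as in (9). The triangle inequality gives $x(v)\ge0$ and $x_l(v)-x_m(v)\le h_l$ for all $l\ne m$. It also gives $\|x(v)-x(v')\|\le\operatorname{dist}(v,v')$ for the norm

$$\|x\|=\max_l|\Sigma x-2x_l|.$$

Identify a split at $v$ with $x(v)$, and a merge at $n$ with $x(n)+\frac13y_n\mathbf 1$. Every merge $u$ then satisfies

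$$u\ge0,\qquad \Sigma u\ge S,\qquad u_l-u_m\le h_l\quad(l\ne m).\tag{12}$$

Give a wire from a split $z$ to a merge $u$ the weight $\|u-z\|$. Give a wire from $s_i$ to $u$ the weight $a_i(u)$. Each merge has three wires and $\|\mathbf 1\|=1$, so the total weight is at most the cost.

**Chains.** A *$k$-chain* follows the wires of colors $i$ and $j$, entering each merge by color $i$ and leaving by color $j$. The $k$-chains consist of $K$ paths from $s_i$ to $s_j$, and possibly some cycles. Each wire lies on exactly two chains.

Draw each chain as a polygonal curve through its merges and splits, omitting the terminal wires. For a step $v\in\mathbb R^3$ define

$$\varepsilon_k(v)=\|v\|+v_i-v_j,\qquad c_k(v)=\tfrac23\varepsilon_k(v)+\tfrac13|v_k| .$$

Extend both to curves by summing over steps. Since $\|v\|\ge|v_k|+|v_i-v_j|$, we have $|v_k|\le c_k(v)\le\varepsilon_k(v)$.

For a path $\Gamma$ with first merge $u$ and last merge $u'$, put $\mathrm{end}(\Gamma)=u_k+u'_k$. For a cycle put $\mathrm{end}(\Gamma)=0$. The terms $v_i-v_j$ telescope. So a path, with its terminal wires, has weight $h_i+h_j+\mathrm{end}(\Gamma)+\varepsilon_k(\Gamma)$, and a cycle has weight $\varepsilon_k(\Gamma)$. Therefore

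$$2\,\mathrm{cost}\ \ge\ 2K\,\Sigma h+\sum_k\ \sum_{k\text{-chains }\Gamma}\big(\mathrm{end}(\Gamma)+\varepsilon_k(\Gamma)\big).\tag{13}$$

Let $U=\{\Sigma x\ge S\}$ and $\Pi=\{\Sigma x=S\}$. Project onto $\Pi$ by $\hat x=x-\frac13(\Sigma x-S)\mathbf 1$. Orient $\Pi$ so that the projected directions of $\mathbf e_1,\mathbf e_2,\mathbf e_3$, which are $2\pi/3$ apart, are in counterclockwise order.

The merges lie in $U$, but the splits need not. The next lemma deals with this.

**Lemma 3.** *Let $z\in\mathbb R^3$ and $u^1,u^2,u^3\in U$. There are polygonal curves $\Gamma_k\subset U$ from $u^j$ to $u^i$ such that*

$$\sum_kc_k(\Gamma_k)\le\sum_k\varepsilon_k(u^j\to z\to u^i),$$

*and the projection of the closed curve they form has winding number at most $0$ about every point off it.*

Apply Lemma 3 at each split $z$, with $u^l=\iota_l(z)$. All chains now lie in $U$, and (13) holds with $c_k$ in place of $\varepsilon_k$.

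Extend each path so that it comes in from infinity along the ray $u+\mathbb R_+\mathbf e_i$ and leaves along $u'+\mathbb R_+\mathbf e_j$. These rays lie in $U$. Along them $x_k$ is constant and $c_k$ is zero.

**Winding.** Let $\tau\in\Pi$ lie off all projected chains. Define the integer $\omega_\Gamma(\tau)$ by writing the angle that the projection of $\Gamma$ sweeps about $\tau$ as

$$\tfrac{2\pi}3-2\pi\,\omega_\Gamma(\tau)\ \text{ for a path},\qquad -2\pi\,\omega_\Gamma(\tau)\ \text{ for a cycle}.$$

Add these angles over all chains. Each ray is traversed once in each direction and cancels. What remains are the closed curves of Lemma 3, so the total is at most zero. There are $3K$ paths, and hence

$$\sum_\Gamma\omega_\Gamma(\tau)\ge K.\tag{14}$$

**Lemma 4.** *For each $k$-chain $\Gamma$ there is a finite sum $g_\Gamma$ of indicators of closed intervals with the following properties.*

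1. *$\omega_\Gamma(\tau)\le g_\Gamma(\tau_k)$ for almost every $\tau\in\Pi$.*
2. *$2\int_0^\infty g_\Gamma\le\mathrm{end}(\Gamma)+c_k(\Gamma)$.*
3. *If $\Gamma$ is a path with end merges $u,u'$, then $g_\Gamma\ge1$ on $[0,\max(u_k,u'_k)]$.*

**Conclusion.** Let $g_k=\frac1K\sum g_\Gamma$, summed over the $k$-chains. By (14),

$$g_1(\tau_1)+g_2(\tau_2)+g_3(\tau_3)\ge1\tag{15}$$

almost everywhere on $\Pi$. The $g_k$ are upper semicontinuous, so (15) holds everywhere on $\Pi$.

Let $X_k(p)$ be the Lebesgue measure of $\{t\ge0:g_k(t)>p\}$. Then $\int_0^1X_k\le\int_0^\infty g_k$. Property 2 and the $c_k$ form of (13) give (4).

For (5), put $A_k=\{t\ge0:g_k(t)>p_k\}$. The values of $g_k$ are multiples of $1/K$ and $p_k$ is not, so $g_k<p_k$ on $[0,\infty)\setminus A_k$. Given $\eta>0$, choose $t_1\notin A_1$ with $0\le t_1\le X_1(p_1)+\eta$. By (15), every $t\in[0,S-t_1]$ satisfies $t\in A_2$ or $S-t_1-t\in A_3$. Hence $X_2(p_2)+X_3(p_3)\ge S-t_1$. Letting $\eta\to0$ gives (5).

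For (6), let $i,j,k$ be in any order, and consider the $K$ merges wired to $s_i$. They are end merges of distinct $k$-chains. By property 3, at most $pK$ of them have $u_k>X_k(p)$. Since $pK$ is not an integer, fewer than $pK$ do. Likewise, fewer than $(1-p)K$ have $u_j>X_j(1-p)$. Some merge $u$ is in neither group. For it, (12) gives

$$S\le\Sigma u\le h_i+2u_j+u_k\le h_i+2X_j(1-p)+X_k(p).\qquad∎$$

### B. Proof of Lemma 3

A segment traversed once in each direction contributes no winding. So if $z\in U$, the original curves will do.

Otherwise, let $p^l$ be the point where the segment from $z$ to $u^l$ meets $\Pi$. Keep the segments between $p^l$ and $u^l$. It remains to connect $p^j$ to $p^i$. By subadditivity, we may spend a total of $\sum_k\varepsilon_k(p^i-p^j)$.

We have $\|v\|\le\|v\|_1$, with equality when $\Sigma v=0$. Hence

$$\varepsilon_k(v)\le|v_k|+2(v_i^++v_j^-),\qquad c_k(v)\le|v_k|+\tfrac43(v_i^++v_j^-),\tag{16}$$

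with equality when $\Sigma v=0$. The right sides are additive along any curve that is monotone in each coordinate. So such a curve from $p^j$ to $p^i$ has $\varepsilon_k$ at most $\varepsilon_k(p^i-p^j)$.

Let $m$ be the coordinatewise median of $p^1,p^2,p^3$. The curves $p^j\to m\to p^i$ are monotone. If $m\in U$, use them.

Otherwise put $r=S-\Sigma m>0$. Each $p^l$ exceeds $m$ in some coordinate, and in each coordinate at most one of the three points exceeds $m$. So there is a permutation $\pi$ such that $p^l$ exceeds $m$ only in coordinate $\pi(l)$, and there by at least $r$.

The point $q^l=m+r\mathbf e_{\pi(l)}$ lies in $\Pi$, coordinatewise between $m$ and $p^l$. Therefore the curves $p^j\to q^j\to q^i\to p^i$ are monotone and lie in $\Pi$. Their winding comes only from the triangle $q^2\to q^1\to q^3\to q^2$. If $\pi$ is even, this triangle is clockwise, and we are done.

If $\pi$ is odd, by cyclic symmetry we may assume that it swaps 1 and 2. Reroute all three middle steps through the midpoint of $q^1$ and $q^2$. The winding is then zero. By (16), the old and new steps compare as follows.

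| $k$ | old step | $\varepsilon_k$ | new steps | $c_k$ |
|---|---|---|---|---|
| 1 | $r(1,0,-1)$ | $3r$ | $r(\frac12,\frac12,-1)$, then $r(\frac12,-\frac12,0)$ | $\frac52r+\frac12r$ |
| 2 | $r(0,-1,1)$ | $3r$ | $r(\frac12,-\frac12,0)$, then $r(-\frac12,-\frac12,1)$ | $\frac12r+\frac52r$ |
| 3 | $r(-1,1,0)$ | $0$ | $r(-\frac12,\frac12,0)$, twice | $0$ |

In each row the new $c_k$ equals the old $\varepsilon_k$. On all other steps $c_k\le\varepsilon_k$. ∎

### C. Proof of Lemma 4

First consider a *loop* $\Lambda$, meaning a bounded subcurve whose projection is closed. Its displacement is $\Delta_\Lambda\mathbf 1$ for some real $\Delta_\Lambda$.

Let $n_\Lambda$ be the sum of the indicators of the closed ranges of $\hat x_k$ over the steps on which $\hat x_k$ increases. For almost every $\tau$, the projected loop crosses the line $\hat x_k=\tau_k$ exactly $n_\Lambda(\tau_k)$ times in each direction. Its winding number about $\tau$ is therefore at most $n_\Lambda(\tau_k)$ in absolute value. Also, $2\int_{\mathbb R}n_\Lambda$ is the total variation of $\hat x_k$ on $\Lambda$.

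A step $v$ changes $\hat x_k$ by $v_k-\mu$, where $\mu=\Sigma v/3$. Since $2\mu-v_k=\frac23(\Sigma v-2v_k)+\frac13v_k$, we have

$$|v_k-\mu|+|\mu|=\max\big(|v_k|,|2\mu-v_k|\big)\le\tfrac23\|v\|+\tfrac13|v_k|=c_k(v)-\tfrac23(v_i-v_j).$$

Over the loop, the terms $v_i-v_j$ sum to zero and the terms $\mu$ sum to $\Delta_\Lambda$. Hence

$$2\int_{\mathbb R}n_\Lambda+|\Delta_\Lambda|\le c_k(\Lambda).\tag{17}$$

If $\Gamma$ is a cycle, it is a single loop and we take $g_\Gamma=n_\Gamma$.

Now let $\Gamma$ be a path. Subdivide it so that its projection is a walk in a finite plane graph with two unbounded edges. Steps parallel to $\mathbf 1$ stay at a vertex. Erase loops in order: on reaching a vertex, skip to the last visit to that vertex. This divides $\Gamma$ into loops and retained steps. The retained steps include the far ends of both rays, and they project to a simple curve.

Let $H$ be the largest value of $x_k$ on the retained steps. Then $H\ge\max(u_k,u_k')\ge0$. Since $\hat x_k\le x_k$ on $U$, the simple curve lies in the half-plane $\hat x_k\le H$.

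If $\tau_k>H$, this curve avoids the ray from $\tau$ in the projected direction of $\mathbf e_k$. It then sweeps exactly $2\pi/3$ about $\tau$ and contributes $0$ to $\omega_\Gamma(\tau)$. The curve divides the plane into two regions, and its contribution differs by one between them. So its contribution is at most $\mathbb 1\{\tau_k\le H\}$. Thus

$$g_\Gamma=\mathbb 1_{(-\infty,H]}+\sum_\Lambda n_\Lambda$$

has properties 1 and 3.

Along $\Gamma$, the coordinate $x_k$ starts at $u_k$, reaches $H$ on a retained step, and ends at $u'_k$. Each loop changes it by $\Delta_\Lambda$. Therefore

$$2H\le u_k+u_k'+\sum_{v\text{ retained}}|v_k|+\sum_\Lambda|\Delta_\Lambda| .$$

Combining this with $|v_k|\le c_k(v)$ and (17) gives property 2. ∎
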